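# Dominant Sets under Gaussian Similarities: A Threshold at Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how many dominant sets $n$ points of $\mathbb R^d$ can have when the edge weights are given by the Gaussian kernel. We prove that the worst-case number is polynomial in $n$ if and only if $d\le3$. For $d\le 3$, which covers brightness and color features, the number is $O(n^d\log n)$ for all points and all values of the scale parameter. In these dimensions, for generic points, a most cohesive dominant set can be found with polynomially many arithmetic operations. For $d=4$, we construct configurations with $n^{\Omega(\log n)}$ dominant sets.

**Index Terms**—Clustering, dominant sets, quadratic optimization, Gaussian kernel, combinatorial geometry.

## 1 Introduction

Dominant sets were introduced by Pavan and Pelillo [8] as an edge-weighted counterpart of maximal cliques. They correspond, outside degenerate cases, to the local maximizers of a quadratic form over the standard simplex. Their number is therefore the number of different clusters that a local optimization method may return.

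For arbitrary weights, this number has been studied in graph theory, evolutionary game theory, and optimization [7], [10], [2]. It can be $3^{n/3}$ in unweighted graphs [7], and weights raise the base to about $1.49$ [2]. The graphs used for image segmentation in [8], however, are far from arbitrary. Their weights are $\exp(-|p_i-p_j|^2/\sigma^2)$, where the features $p_i$ lie in $\mathbb R$ for brightness images and in $\mathbb R^3$ for color images. It is natural to ask whether such a graph can have more than polynomially many dominant sets.

Two simple observations suggest opposite answers. If the weights are thresholded, low dimension does not help: deleting the longest diagonals of a regular $2m$-gon leaves $2^m$ maximal cliques. If the Gaussian is replaced by a polynomial in $|p_i-p_j|^2$, each dominant set is cut out by a polynomial inequality of bounded degree, and there are polynomially many in every fixed dimension.

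For the Gaussian itself, we show that the answer changes between dimensions three and four. Let $\mathrm{ds}_d(n)$ be the largest number of dominant sets of at most $n$ points in $\mathbb R^d$. We prove that, for some $c>0$ and all large $n$,

$$\mathrm{ds}_d(n)=O(n^d\log n)\quad(d\le3),\qquad\qquad \mathrm{ds}_d(n)\ge n^{c\log n}\quad(d\ge4).$$

The upper bound also yields an exact algorithm for the most cohesive cluster of generic points in dimension at most three, using polynomially many arithmetic operations.

We know of no earlier subexponential upper bound, or superpolynomial lower bound, for Gaussian graphs in these dimensions. Dominant sets have been related to density modes [5], but counting the modes of a Gaussian mixture [1] is a different problem, since there the mixture weights are fixed. Our construction borrows the composition of zigzag maps from the theory of rectifier networks [6], [9], and it is related in spirit to the long solution paths of parametric quadratic programs in [4]. Those constructions choose their couplings freely, whereas ours must be supplied by one kernel in a fixed dimension.

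## 2 Dominant Sets in Gaussian Similarity Graphs

Let $p_1,\dots,p_n\in\mathbb R^d$ with $n\ge2$, repetitions allowed, and let $V=\{1,\dots,n\}$. After rescaling, we may take $\sigma=1$. Put $K(p,q)=\exp(-|p-q|^2)$. The similarity matrix $A$ has entries $a_{ij}=K(p_i,p_j)$ for $i\ne j$ and $a_{ii}=0$. We write $f(\mathbf x)=\mathbf x^TA\mathbf x$ for the cohesiveness, $\Delta$ for the standard simplex, $\mathbf e_i$ for its vertices, and $u_+=\max(u,0)$. The letter $C$ denotes constants depending only on $d$.

By [8, Lemma 2 and the proof of Theorem 1], a set $S$ is dominant if and only if there are a vector $\mathbf x^S\in\Delta$ with support $S$ and a number $\lambda$ such that:

- **(D1)** $(A\mathbf x^S)_i=\lambda$ for $i\in S$, and $(A\mathbf x^S)_i<\lambda$ for $i\notin S$;
- **(D2)** $\mathbf y^TA\mathbf y<0$ for every nonzero zero-sum vector $\mathbf y$ supported in $S$.

In this case $\lambda=f(\mathbf x^S)$ is the maximum of $f$ on the face of $\Delta$ spanned by $S$.

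To a vector $\mathbf x$ and an affine function $\ell$ on $\mathbb R^d$ we associate the function

$$g(z)=\sum_jx_jK(z,p_j)+\ell(z).\tag{1}$$

For $\mathbf x=\mathbf x^S$ and $\ell=-\lambda$, condition (D1) gives $x_i=g(p_i)_+$ for every $i$.

**Definition 1.** *A configuration of distinct points is* generic *if:*

1. *the weights $\mathrm w_T(i)$ and $\mathrm W(T)$ of [8] are nonzero for all $i\in T\subseteq V$;*
2. *whenever $T,J\subseteq V$ are disjoint and $|J|=d+1$, the only pair $(\mathbf x,\ell)$ with $\mathbf x$ supported in $T$, $g(p_i)=x_i$ on $T$, and $g(p_i)=0$ on $J$ is zero.*

**Lemma 1.** *Generic configurations are dense. For a generic configuration, every local maximizer of $f$ on $\Delta$ equals $\mathbf x^S$ for a dominant set $S$.*

**Proof.** Each requirement says that a real-analytic function of the points is nonzero. In item 2, this function is the determinant of a square linear system. It suffices to show that none of these functions vanishes identically. When all points coincide, $\mathrm w_T(i)=1$ and $\mathrm W(T)=|T|$. For item 2, take the points of $J$ affinely independent and put all points of $T$ at one of them. The equations then force $\mathbf x=0$, and hence $\ell=0$.

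A local maximizer with support $S$ satisfies (D1) and (D2) with weak inequalities. By [8, Lemma 1], $\mathrm W(S)$ is, up to sign, the bordered determinant of $A_S$, so the inequality in (D2) is strict. Those in (D1) are strict by [8, (13)]. □

The next lemma quantifies the compactness of dominant sets.

**Lemma 2.** *Let $S$ be dominant, and let $r_S$ be the least distance between two of its members. Then $\operatorname{diam}S\le3r_S+3$. If $|S|>13^d$, then $\operatorname{diam}S\le C|S|^{-1/2}$.*

**Proof.** By (D1), $|S|\ge2$. Let $i,j$ be a closest pair, and let $l$ be any other member. Applying (D2) to $\mathbf e_i+\mathbf e_j-2\mathbf e_l$ gives $\max(a_{il},a_{jl})>a_{ij}/4$. Thus $p_l$ is within $r_S+3/2$ of $p_i$ or $p_j$, which proves the first claim.

If $r_S\ge1$, a volume comparison now gives $|S|\le13^d$. For larger sets we therefore have $\operatorname{diam}S\le6$. Place the origin at a point of $S$ and put $\Phi(p)=e^{-|p|^2}(1,p)$. Expanding $e^{2p\cdot q}$ shows that $K(p,q)-\Phi(p)\cdot\Phi(q)$ is a positive semidefinite kernel. Hence (D2) gives

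$$\Big|\sum_{i\in S}y_i\Phi(p_i)\Big|^2\le|\mathbf y|^2$$

for zero-sum $\mathbf y$. Let $\bar\Phi$ be the average of $\Phi$ over $S$. Taking for $y_i$ each coordinate of $\Phi(p_i)-\bar\Phi$ in turn, we obtain $\sum_{i\in S}|\Phi(p_i)-\bar\Phi|^2\le d+1$.

The map $\Phi$ has a Lipschitz inverse on $\{|p|\le6\}$, so $\sum_{i,j\in S}|p_i-p_j|^2\le C|S|$. Evaluating $f$ at the barycenter of the face gives $\lambda\ge1-C/|S|$. Finally, since $1-e^{-u}\ge u/37$ on $[0,36]$, every $i\in S$ satisfies

$$\sum_jx^S_j|p_i-p_j|^2\le37\sum_jx_j^S\big(1-K(p_i,p_j)\big)\le37(1-\lambda).$$

By convexity, all points of $S$ are within $C|S|^{-1/2}$ of $\sum_jx_j^Sp_j$. □

Small dominant sets can be counted in every dimension.

**Proposition 1.** *For fixed $d$ and $k$, there are $O(n)$ dominant sets with at most $k$ elements.*

**Proof.** Fix $\beta\in V$. It suffices to bound, in terms of $d$ and $k$, the number of such sets with $x^S_\beta\ge1/k$. Let $\rho$ be the distance from $p_\beta$ to its nearest neighbor. Condition (D1) at that neighbor gives $\lambda\ge e^{-\rho^2}/k$, while $\lambda\le e^{-r_S^2}$. By Lemma 2, all the sets in question lie within distance $3\rho+3\sqrt{\log k}+3$ of $p_\beta$.

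The sunflower lemma [3] states that any family of more than $s!M^s$ sets of size $s$ contains $M+1$ sets whose pairwise intersections coincide. We therefore need only bound the size of a subfamily $S_1,\dots,S_M$ with common pairwise intersection $T\ni\beta$ and nonempty petals $S_a\setminus T$.

Write $\mathbf x^a=\mathbf x^{S_a}$, and write its restriction to the petal as $m_a\mathbf y^a$, with $m_a>0$ and $\mathbf y^a\in\Delta$. Let $U$ be the space of zero-sum vectors supported in $T$. By (D2), $[\xi,\xi']=-\xi^TA\xi'$ is an inner product on $U$. Choose $\xi^a\in U$ so that $\mathbf z^a=\mathbf y^a-\mathbf e_\beta-\xi^a$ is $A$-orthogonal to $U$, and put $H_{ab}=(\mathbf z^a)^TA\mathbf z^b$.

The vector $\mathbf x^a-m_a\mathbf z^a$ is supported in $T$, has sum one, and is $A$-orthogonal to $U$. These properties determine it, so it does not depend on $a$. For $a\ne b$, (D1) gives $(\mathbf z^a)^TA\mathbf x^a=0$ and $(\mathbf z^a)^TA\mathbf x^b<0$. Subtracting and using (D2), we get $m_bH_{ab}<m_aH_{aa}<0$. Ordering the pair so that $m_b\le m_a$ yields

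$$H_{ab}<\max(H_{aa},H_{bb})<0.\tag{2}$$

On the other hand, with $\alpha_a=(A\mathbf y^a)_\beta\le e^{-\rho^2}$,

$$H_{ab}=(\mathbf y^a)^TA\mathbf y^b-\alpha_a-\alpha_b+[\xi^a,\xi^b].\tag{3}$$

In particular, $[\xi^a,\xi^a]\le2e^{-\rho^2}$.

Suppose first that $\rho$ exceeds a large constant depending on $k$. Each petal contains a point with $y_i^a\ge1/k$, and these points lie within $4\rho$ of $p_\beta$. If $M>17^d$, two of them are within $\rho/2$ of each other. Then (3) gives $H_{ab}\ge k^{-2}e^{-\rho^2/4}-4e^{-\rho^2}>0$, contradicting (2).

Suppose now that $\rho$ is bounded. For each petal, record the pairs $(p_i-p_\beta,y_i^a)$, padded with zeros to length $k$, the number $\alpha_a$, and the coordinates of $\xi^a$ in an orthonormal basis of $U$. The records lie in a bounded set of bounded dimension. Let $G_{ab}$ be the right side of (3) with $A+I$ in place of $A$. It is a fixed Lipschitz function of the two records. Moreover, $G_{ab}=H_{ab}$ for $a\ne b$, and $G_{aa}\ge H_{aa}+1/k$. If $M$ is large, two records are so close that $G_{ab}>\max(G_{aa},G_{bb})-1/k$. This again contradicts (2). □

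## 3 From Dominant Sets to Polyhedra

Throughout this section, $d\le3$. To count large dominant sets, we let the affine function in (1) vary. Each dominant set then gives rise to a polyhedron, and we count the vertices of these polyhedra.

Fix an integer $k$ and a ball $B$ of radius $h$, which we center at the origin. Let $V_B=\{i:p_i\in B\}$.

**Definition 2.** *A* profile *is a pair $(\mathbf x,\ell)$ such that $\mathbf x\in\Delta$ has at most $k$ nonzero entries, all in $V_B$, and the function (1) satisfies $x_i=g(p_i)_+$ for every $i\in V_B$. It* vanishes *at $z$ if $g(z)=0$.*

Let $\mathcal Q$ be the $(d+2)$-dimensional space of functions $s\mapsto a+b\cdot s+c|s|^2$, with the Euclidean norm on coefficients. The restriction $d\le3$ comes from the following lemma, whose analog for four points fails when they lie on a circle.

**Lemma 3.** *Given at most three distinct points of the unit ball and a $C^2$ function $u$ on the ball, there is $q\in\mathcal Q$ that agrees with $u$ at these points and satisfies $\|q\|\le C\|u\|_{C^2}$.*

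**Proof.** We may assume that there are three points, with $|s_1-s_2|\le|s_1-s_3|\le|s_2-s_3|$. By Taylor's theorem,

$$q_1(s)=u(s_1)+\nabla u(s_1)\cdot(s-s_1)+c|s-s_1|^2$$

agrees with $u$ at $s_1$ and $s_2$ for some $|c|\le C\|u\|_{C^2}$. Its error at $s_3$ is at most $C\|u\|_{C^2}|s_3-s_1|^2$. The function $q_2(s)=(s-s_1)\cdot(s-s_2)$ vanishes at $s_1$ and $s_2$, and

$$2q_2(s_3)=|s_3-s_1|^2+|s_3-s_2|^2-|s_1-s_2|^2\ge|s_3-s_1|^2.$$

Adding a suitable multiple of $q_2$ to $q_1$ completes the proof. □

**Lemma 4.** *There is $\varepsilon_0>0$ with the following property. If $h^2+kh^4\le\varepsilon_0$ and three distinct profiles vanish at the same $d$ distinct points of $B$, then one of them is a proper convex combination of the other two.*

**Proof.** Let the profiles be $(\mathbf x^l,\ell_l)$, with functions $g_l$, for $l=1,2,3$. For $a\in\mathbb R^3$, put $g=\sum_la_lg_l$ and $\mu=\sum_la_l\mathbf x^l$. Define

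$$R(w)=e^{-|w|^2}-1+|w|^2.$$

On the unit ball we can write $g(hs)=q(s)+u(s)$, where $u(s)=\sum_j\mu_jR(hs-p_j)$ and $q\in\mathcal Q$. The coefficient of $|s|^2$ in $q$ is $-h^2\sum_j\mu_j$, and $\|u\|_{C^2}\le Ch^4\|\mu\|_1$.

Let $Z\subset\mathcal Q$ consist of the functions that vanish at the $d$ rescaled common zeros. By Lemma 3, these conditions are independent, so $\dim Z=2$. Since $q$ depends linearly on $a$, we can choose $a\ne0$ with $q\perp Z$. Let $\tilde q$ interpolate $u$ at the common zeros, as in Lemma 3. Then $q+\tilde q\in Z$, and hence $\|q\|\le\|\tilde q\|\le Ch^4\|\mu\|_1$. Consequently,

$$\Big|\sum_j\mu_j\Big|\le Ch^2\|\mu\|_1,\qquad \sup_B|g|\le Ch^4\|\mu\|_1.\tag{4}$$

After relabeling and possibly negating $a$, we have $a_1,a_2\ge0$. If $a_3\ge0$, then $\mu\ge0$. Otherwise $\mu$ can be negative only on the support of $\mathbf x^3$, and subadditivity of the positive part gives

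$$\mu_i\ge\big(a_1g_1(p_i)+a_2g_2(p_i)\big)_+-\big(|a_3|g_3(p_i)\big)_+\ge-|g(p_i)|.$$

In both cases, (4) yields

$$\|\mu\|_1\le\sum_j\mu_j+2k\sup_B|g|\le C(h^2+kh^4)\|\mu\|_1.$$

For small $\varepsilon_0$, this forces $\mu=0$, so $\sum_la_l=0$. By (4), we also have $\sum_la_l\ell_l=0$. The three distinct profiles are therefore collinear. □

For nonempty $S\subseteq V_B$ with $|S|\le k$, let $P_S$ be the polyhedron of pairs $(\mathbf x,\ell)$, with $\mathbf x$ supported in $S$, such that

$$\sum_ix_i=1,\qquad g(p_i)=x_i\ge0\ \ (i\in S),\qquad g(p_i)\le0\ \ (i\in V_B\setminus S).$$

Its elements are profiles. If $S$ is dominant, it contains $(\mathbf x^S,-\lambda)$.

**Proposition 2.** *Suppose that the configuration is generic, $|V_B|>d$, and $h^2+kh^4\le\varepsilon_0$. Then at most $2^{d+1}\binom{|V_B|}{d}$ of the polyhedra $P_S$ are nonempty.*

**Proof.** By Definition 1 with $T=\emptyset$, the points of $V_B$ span $\mathbb R^d$ affinely. Thus a nonempty $P_S$ contains no line, and it has a vertex. It is described by $|S|+1$ equations in $|S|+d+1$ unknowns, together with one inequality for each $i\in V_B$. A vertex therefore vanishes at no fewer than $d$ points of $V_B$. By genericity, no profile vanishes at more than $d$ of them. In particular, each profile belongs to at most $2^d$ polyhedra.

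It remains to show that at most two vertices, taken over all the polyhedra, vanish at any given $d$ points. Otherwise Lemma 4 gives three of them with

$$g_3=ag_1+(1-a)g_2,\qquad \mathbf x^3=a\mathbf x^1+(1-a)\mathbf x^2,\qquad 0<a<1.$$

Since $x_i^l=g_l(p_i)_+$, the numbers $g_1(p_i)$ and $g_2(p_i)$ never have strictly opposite signs. Hence every $P_S$ containing the third profile contains the other two, and the third is not a vertex. □

We can now prove the main result of this section.

**Theorem 1.** *For $d\le3$, any $n\ge2$ points in $\mathbb R^d$ have at most $Cn^d\log n$ dominant sets under the Gaussian similarity, for every $\sigma>0$.*

**Proof.** Dominance is defined by strict inequalities, so it survives small perturbations. By Lemma 1, we may assume that the configuration is generic. Proposition 1 accounts for all sets below any fixed size.

Let $k\le2n$ be a power of two exceeding a large constant. By Lemma 2, a dominant set with $k/2<|S|\le k$ has diameter at most $h/2$, where $h=C_1k^{-1/2}$ and $C_1$ is a constant. It is therefore contained in a ball of radius $h$ centered on the lattice $(h/2)\mathbb Z^d$. Since $h^2+kh^4=O(1/k)$, Proposition 2 applies. Each data point lies in a bounded number of these balls, so the number of such sets is at most $C\sum_B|V_B|^d\le Cn^d$. There are $O(\log n)$ values of $k$. □

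The same polyhedra can be used for global optimization.

**Corollary 1.** *Given a generic configuration in dimension $d\le3$ and its matrix $A$, a global maximizer of $f$ on $\Delta$ can be found with $n^{O(1)}$ arithmetic operations and comparisons of real numbers.*

**Proof.** The support $S^*$ of a maximizer is dominant. It suffices to produce a polynomial list of sets containing $S^*$ as a member. We then solve the equations in (D1) for each set and keep the best solution that lies in $\Delta$. Sets of bounded size are listed directly.

Otherwise, take $k$ and $h$ as in Theorem 1, with $k/2<|S^*|\le k$. The maximum is at most $1-1/k$. No $2k$ data points can therefore have diameter at most $k^{-1/2}/2$, since the uniform vector on them would have value at least $1-3/(4k)$. So $S^*$ lies in a ball $B$ of radius $h$, centered at a data point, with $|V_B|\le C_2k$. We try all such $k$ and $B$. For large $k$, Proposition 2 applies with size bound $C_2k$, and thus to all nonempty subsets of $V_B$.

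A profile can be written uniquely as $g(z)=\sum_jx_jR(z-p_j)-|z-c|^2+\tau$. The equations $x_i=g(p_i)_+$ are the optimality conditions for maximizing

$$\sum_{i,j}x_ix_jR(p_i-p_j)-|\mathbf x|^2-2\sum_ix_i|p_i-c|^2$$

over the simplex on $V_B$. This function is strictly concave, because $|R(p_i-p_j)|\le8h^4$ and $8h^4|V_B|<1$. Hence each $c\in\mathbb R^d$ determines exactly one profile.

On $P_S$, both $\mathbf x$ and $\tau$ are affine functions of $c$, obtained by solving a linear system. This identifies the $P_S$ with closed polyhedra covering $\mathbb R^d$, whose emptiness can be tested by eliminating $d$ variables. If two of them meet, their index sets differ in at most $d$ elements. Since $\mathbb R^d$ is connected, repeatedly trying all changes of at most $d$ elements finds every nonempty $P_S$. The search can start from $S=\{i\}$, where $p_i$ is a point of $V_B$ farthest from the center. □

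## 4 Examples in Four Dimensions

In $\mathbb R^4$, the points forming an equilateral triangle with two given points make up a sphere. This sphere contains circles of different radii, and for one radius the average similarity along the circle equals the similarity of the two given points. Data near that circle then interact only through nonconstant Fourier modes. We use these modes to pass a signal through successive layers of points, each of which multiplies the number of its oscillations.

Fix an integer $r\ge1$ and put

$$N=100^r,\quad \Lambda=N^2,\quad k=\Lambda^3,\quad \lambda=1-1/k,\quad L=-\log\lambda.$$

On the circle $\gamma(\theta)=\sqrt\delta\,(\cos\theta,\sin\theta,0,0)$, we have

$$K(\gamma(\theta),\gamma(\theta'))=\sum_{j\in\mathbb Z}\kappa_je^{\mathrm ij(\theta-\theta')},\qquad \kappa_j=e^{-2\delta}\sum_{l\ge0}\frac{\delta^{2l+|j|}}{l!\,(l+|j|)!}.$$

Since $e^{-2\delta}\le\kappa_0\le e^{-2\delta+\delta^2}$, we can choose $\delta\in[L/2,2L/3]$ so that $\kappa_0=\lambda$. Then $\delta\le1/k=N^{-6}$ and $\sum_{j\ne0}\kappa_j=1/k$. The series also gives

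$$\kappa_j\le\delta^j\quad(j\ge1),\qquad \kappa_j\ge\delta^{2j}\quad(1\le j\le k).\tag{5}$$

Write $\int$ for the mean over the circle. Let $\mathcal H$ be the Hilbert space of real mean-zero functions with norm $\|s\|^2=\sum_{j\ne0}|\hat s_j|^2/\kappa_j$. Its reproducing kernel is

$$E(\theta,\theta')=K(\gamma(\theta),\gamma(\theta'))-\lambda,$$

so $\sup|s|^2\le\|s\|^2/k$. Let $\mathcal H_D$ be the subspace of trigonometric polynomials of degree at most $D$. For $0\le\tau\le\Lambda$, we also use the inner product $\langle s,s'\rangle_\tau=\langle s,s'\rangle-\tau\int ss'$.

**Definition 3.** *A* circuit with load $\tau\ge0$ *is a list of at most $\Lambda-\tau$* gates *$(\theta_i,b_i,v_i)$, with $|b_i|,|v_i|\le2$. For $|t|\le1$, put*

$$\Psi_t(s)=-\|s\|_\tau^2+\sum_i\big(s(\theta_i)+b_i+tv_i\big)_+^2.$$

*Its* response *is $F(t)=\max_{\mathcal H}\Psi_t$, and its* truncated response *is $F^D(t)=\max_{\mathcal H_D}\Psi_t$.*

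Since $\Lambda<k$, the function $\Psi_t$ is strongly concave, and these maxima are attained. The load is a device for the induction. The final circuit will have load zero.

**Lemma 5.** *The maximizers in Definition 3 satisfy $\sup|s|\le1$, and $0\le F(t)-F^D(t)\le\delta^D$.*

**Proof.** At either maximizer,

$$0\le\Psi_t(s)\le-\tfrac12\|s\|^2+32\Lambda.$$

Thus $\|s\|^2\le64\Lambda$ and $\sup|s|\le1$. Split the maximizer in $\mathcal H$ as $s=s'+s''$, with $s'\in\mathcal H_D$ and $s''\perp\mathcal H_D$. Then $\sup|s'|\le1$, and (5) gives $\sup|s''|^2\le3\delta^{D+1}\|s''\|^2$. Using $(a+b)_+^2\le a_+^2+2|ab|+b^2$ with $|a|\le5$, we obtain

$$\Psi_t(s)-\Psi_t(s')\le-\tfrac12\|s''\|^2+10\Lambda\sqrt{3\delta^{D+1}}\,\|s''\|\le150\Lambda^2\delta^{D+1}\le\delta^D.\qquad\square$$

Let $Z_M$ denote the group of multiples of $2\pi/M$ on the circle.

**Proposition 3.** *Let $0\le h\le r$ be an integer, $M=100^h$, and $0\le\tau\le\Lambda-NM$. There are a circuit with load $\tau$ and a polynomial $q(t)=\alpha t^2+\alpha'$, with $|\alpha|\le\Lambda$, such that:*

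1. *there are at most $NM$ gates, all angles lie in $Z_M$, and $v_i$ depends only on $\theta_i$;*
2. *there are $N^h+1$ points of $[-1/2,1/2]$ along which $F-q$ alternates in sign and has absolute value at least $\delta^M$.*

**Proof.** For $h=0$, take the empty circuit, $q(t)=8t^2-1$, and the points $0$ and $1/2$.

Assume the claim for some $h<r$, so that $100M\le N$, and let $0\le\tau\le\Lambda-100NM$. Put

$$m=20M,\qquad D=8M,\qquad \eta=\delta^{3M},\qquad \tau'=\tau+(N+1)m.$$

Since $\tau'\le\Lambda-NM$, the hypothesis supplies a circuit with load $\tau'$. We call it the old circuit and denote its data by $\theta_i,b_i,v_i,\Psi,F,q$. We shall add a layer that feeds it a zigzag function of $t$.

*The signal.* Expand the function $\theta_i\mapsto v_i$, extended by zero to $Z_M$, in the characters of frequencies $1,\dots,M$. Taking real parts gives $\psi\in\mathcal H_M$ with $\psi(\theta_i)=v_i$ and $|\hat\psi_j|\le1$. Define $\phi\in\mathcal H_M$ by $\hat\phi_j=(2N\eta/m)(\kappa_j^{-1}-\tau')\hat\psi_j$. Then

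$$m\int s\phi=2N\eta\,\langle s,\psi\rangle_{\tau'}\qquad(s\in\mathcal H),\tag{6}$$

and (5) gives

$$\sup|\psi|\le2M,\qquad \|\psi\|_{\tau'}^2\le2M\delta^{-2M},\qquad \sup|\phi|\le N\delta\le\tfrac12.$$

*The zigzag.* For $l=0,\dots,N$, put $a_l=l/N-1/2$, and let

$$U(t)=2N\sum_{l=0}^N(-1)^l|t-a_l|,\qquad \zeta(t)=U(t)-N-1.$$

As $N$ is even, $\zeta$ is an even function with slopes $\pm2N$. It maps each of the $N$ intervals $[a_{l-1},a_l]$ bijectively onto $[-1,1]$. Define

$$Q(u)=q(u)+(u+N+1)^2\|\psi\|_{\tau'}^2,\qquad c_l=-(-1)^l\frac{N\eta^2}{m}Q'(\zeta(a_l)),$$

$$\tilde q(t)=\eta^2Q(\zeta(t))+m\sum_{l=0}^N\Big[(t-a_l)^2\Big(1+\int\phi^2\Big)+2c_l|t-a_l|+c_l^2\Big].$$

The jump of the derivative of $\tilde q$ at $a_l$ is $4N(-1)^l\eta^2Q'(\zeta(a_l))+4mc_l=0$. Its second derivative takes the same value on every piece, and $c_{N-l}=c_l$. Hence $\tilde q$ is an even quadratic polynomial.

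The bounds above give $\eta^2(|\alpha|+\|\psi\|_{\tau'}^2)\le N\delta^4$. It follows that $|c_l|\le\delta^3$, and that the leading coefficient of $\tilde q$ has absolute value at most $4N^3\delta^4+\frac54m(N+1)\le\Lambda$.

*The new circuit.* Replace each old gate by

$$\big(\theta_i,\ \eta(b_i-(N+1)v_i),\ 0\big).$$

Its angle lies in $Z_m$. Label the other four cosets of $Z_m$ in $Z_{5m}=Z_{100M}$ as $\Gamma_{\omega,\omega'}$, with $\omega,\omega'\in\{\pm1\}$. For each $l$, each $\omega$, and each $\theta\in\Gamma_{\omega,(-1)^l}$, add the gate

$$(\theta,\ c_l-a_lv,\ v),\qquad v=\omega\big(1+(-1)^l\phi(\theta)\big).$$

There are at most $NM+2(N+1)m\le100NM$ gates, and their coefficients are bounded by $2$. Thus item 1 holds. Give this circuit load $\tau$, and denote its objective and response by $\tilde\Psi$ and $\tilde F$.

*Its response.* Suppose that $|t|\le1/2$ and $|\zeta(t)|\le1/2$, so that $|t-a_l|\ge1/(4N)$ for all $l$. Let $s\in\mathcal H_D$ satisfy $\sup|s|<1/(16N)$. An added gate then has positive argument exactly when $\omega$ is the sign of $t-a_l$.

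Summing a trigonometric polynomial of degree at most $2D<m$ over a coset of $Z_m$ gives $m$ times its mean. The added gates therefore contribute

$$m\sum_{l=0}^N\int\Big(s+|t-a_l|\big(1+(-1)^l\phi\big)+c_l\Big)^2.$$

Since $s$ and $\phi$ have mean zero, (6) shows that the terms involving $s$ add up to

$$(N+1)m\int s^2+2\eta U(t)\langle s,\psi\rangle_{\tau'}.$$

The first term changes the load from $\tau$ to $\tau'$. Substituting $s=\eta(U(t)\psi+s_0)$ and completing the square, we find

$$\tilde\Psi_t(s)=\tilde q(t)+\eta^2\big[\Psi_{\zeta(t)}(s_0)-q(\zeta(t))\big].\tag{7}$$

Take $s_0$ to be the maximizer of $\Psi_{\zeta(t)}$ in $\mathcal H_D$. By Lemma 5,

$$\sup|s|\le\eta\big(2M(N+2)+1\big)<1/(16N).$$

Hence (7) holds near $s$, and $s$ is a local maximizer of $\tilde\Psi_t$ in $\mathcal H_D$. By concavity it is a global one. Applying Lemma 5 to both circuits gives

$$\big|(\tilde F-\tilde q)(t)-\eta^2(F-q)(\zeta(t))\big|\le2\delta^{8M}.$$

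If $\zeta(t)$ is one of the old alternation points, then $(\tilde F-\tilde q)(t)$ has the corresponding sign and has absolute value at least $\delta^{7M}-2\delta^{8M}\ge\delta^{100M}$. Each of the $N$ intervals $[a_{l-1},a_l]$ thus contributes $N^h$ sign changes, which proves item 2. □

It remains to turn a circuit into a point set.

**Theorem 2.** *For every $r\ge1$, there is a generic configuration of at most $3\cdot10^{12r}$ points in $\mathbb R^4$ with at least $\frac12 10^{2r^2}-1$ dominant sets under the Gaussian similarity. Consequently, there is $c>0$ such that $\mathrm{ds}_d(n)\ge n^{c\log n}$ for all $d\ge4$ and all large $n$.*

**Proof.** Apply Proposition 3 with $h=r$ and $\tau=0$, and let $t_0<\dots<t_{N^r}$ be the alternation points. Define two poles

$$o_\pm=\big(0,\,0,\,\sqrt{3L/4-\delta},\,\pm\sqrt L/2\big).$$

For every $\theta$, the points $o_+,o_-,\gamma(\theta)$ form an equilateral triangle whose three similarities equal $\lambda$.

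Let $\varepsilon>0$ be small. Move the poles along the line joining them, and choose for each gate a point $p_i$ near $\gamma(\theta_i)$, so that

$$K(o_+,o_-)=\lambda+2\alpha\varepsilon^2,\qquad K(p_i,o_\pm)=\lambda+\varepsilon(b_i\pm v_i).$$

This only requires changing the side lengths of each triangle slightly within its plane, and $p_i\to\gamma(\theta_i)$ as $\varepsilon\to0$. The data consist of the points $p_i$ and $k$ copies of each pole. Their number is at most $2k+\Lambda\le3\cdot10^{12r}$.

For $\mathbf x\in\Delta$, let $X_\pm$ be the total weights at the poles, and put $t=X_+-X_-$. Write the weight of $p_i$ as $\varepsilon y_i$, and put $Y=\varepsilon\sum_iy_i$. On $\Delta$, subtracting $\lambda$ from $f$ amounts to subtracting it from every entry of $A$. The copies of one pole then contribute $X_\pm^2/k$ minus the sum of their squared weights. This is at most zero, with equality when the weights are equal. In that case,

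$$\frac{f(\mathbf x)-\lambda}{\varepsilon^2}=\alpha\big((1-Y)^2-t^2\big)+2\sum_iy_i\big((1-Y)b_i+tv_i\big)+\mathbf y^T(E^\varepsilon-I)\mathbf y,\tag{8}$$

where $E^\varepsilon_{ij}=K(p_i,p_j)-\lambda$ tends to $E_{ij}=E(\theta_i,\theta_j)$.

For $|t|\le1/2$, let $\Theta(t)$ be the maximum of $f$ on the slice $X_+-X_-=t$. It is found by maximizing (8) subject to $\mathbf y\ge0$ and $Y\le1-|t|$. Since $\|E\|\le\Lambda/k<1$, the coefficients of (8), as a polynomial in $\mathbf y$, converge to those of a strictly concave quadratic. Therefore

$$\lim_{\varepsilon\to0}\frac{\Theta(t)-\lambda}{\varepsilon^2}=\alpha(1-t^2)+\max_{\mathbf y\ge0}\Big\{2\sum_iy_i(b_i+tv_i)-|\mathbf y|^2+\mathbf y^TE\mathbf y\Big\}.$$

The reproducing property gives

$$\mathbf y^TE\mathbf y=\max_{s\in\mathcal H}\Big\{2\sum_iy_is(\theta_i)-\|s\|^2\Big\}.$$

Substituting this and maximizing over $\mathbf y$ first, we see that the limit is $\alpha(1-t^2)+F(t)$. This equals $F(t)-q(t)$ plus a constant.

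For small $\varepsilon$, the sequence $\Theta(t_0),\dots,\Theta(t_{N^r})$ thus rises and falls strictly in alternation. These finitely many values depend continuously on the data points. By Lemma 1, the alternation persists for a nearby generic configuration.

There are at least $N^r/2-1$ interior peaks $t_l$. For each of them, a maximizer of $f$ on the slab $t_{l-1}\le X_+-X_-\le t_{l+1}$ lies on neither bounding slice, so it is a local maximizer on $\Delta$. The open slabs are disjoint, and Lemma 1 gives a different dominant set for each. Since $N^r=10^{2r^2}$, the first claim follows. The second follows by taking the largest $r$ with $3\cdot10^{12r}\le n$. □

The fourth coordinate is used only to arrange $\kappa_0=\lambda$. In $\mathbb R^3$, the equilateral condition forces $\delta=3L/4$, and the constant Fourier mode no longer cancels. Theorem 1 shows that no other three-dimensional construction can give superpolynomial growth.

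## 5 Conclusions

We have determined the dimensions in which Gaussian similarity graphs always have polynomially many dominant sets: they are one, two, and three. For the brightness and color similarities of [8], the number is $O(n\log n)$ and $O(n^3\log n)$, respectively. Keeping the edge weights thus removes the exponential growth that thresholding can cause even in the plane, while a fourth feature already permits superpolynomial growth.

The four-dimensional examples are finely tuned and say nothing about typical data. We have not shown that the exponents in Theorem 1 are optimal, and we do not know whether $\mathrm{ds}_d(n)$ is quasi-polynomial for every fixed $d\ge4$.
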